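# Accessible Information of Uniform Stabilizer States: A Second Threshold at 4n/5 Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying a uniformly random pure $n$-qubit stabilizer state takes $n+O(1)$ copies. We ask how many bits of its label can be extracted from fewer. For all $1\le k\le n$, we prove that the accessible information of $k$ copies is $\max\{n\lfloor k/2\rfloor-k^2/8,\ k^2/2\}$, up to an absolute constant per copy. The two branches cross at copy rate $4/5$. To this accuracy, Bell sampling is optimal among all collective measurements below the crossing, and the pretty-good measurement is optimal above it. The same branches give the optimal list size for list identification, with a strong converse. The proof rests on a Faber–Krahn inequality for the neighbor graph of stabilizer states, whose extremal sets change from codes to spheres. As an application, nonadaptive measurements on $o(n)$ copies at a time need at least $(5/4-o(1))n$ copies to identify the state with vanishing error.

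## I. Introduction

A pure stabilizer state on $n$ qubits has a short classical description [1]. There are
$$N_n=2^n\prod_{j=1}^n(2^j+1)=2^{n(n+3)/2+O(1)}\tag{1}$$
such states, so a uniformly random label carries about $n^2/2$ bits. The number of copies needed to read all of these bits is now known precisely. We ask how many of them can be read when the copies run short, and by which measurement. We determine this accessible information for every $k\le n$, to within $O(1)$ bits per copy. The answer has a second threshold, at $k=4n/5$, which the identification probability does not show.

Hayashi and Lu [2] diagonalized the Gram matrix of the $k$-copy ensemble and computed the optimal identification probability, which the pretty-good measurement (PGM) attains. For $k=n-m$ with $m$ fixed, it tends to a positive limit of size $2^{-m^2/2+O(m+1)}$. They also showed that a prescribed linear-size part of the stabilizer group cannot be recovered at copy rates below one [3]. These results do not quantify what an unsuccessful measurement has learned.

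On the algorithmic side, Montanaro introduced Bell sampling, which learns the state from $O(n)$ copies measured in pairs [4]. Chang *et al.* reached $n+O(1)$ copies in polynomial time. They asked whether the leading coefficient one survives when only a fixed number of copies are measured together [5]. Johnston *et al.* studied zero-error lists and found the copy complexity for lists of size two [6]. For a single copy, the accessible information is at most one bit, as for every 2-design [7]; see also [8]. For growing $k$, the best previous upper bound that we know is Holevo's [9]. We show that it misses the leading order at every copy rate in $(0,1)$.

Our converse uses a strategy familiar from the Hamming cube, where bounds on the eigenvalues of small vertex sets lead to coding bounds and uncertainty principles [10]–[12]. Small-set expansion for Grassmann graphs [13] is related in spirit, but concerns eigenvalues comparable to the degree. We need eigenvalues down to the square root of the degree. In this range two different families of sets compete, and their competition produces the threshold.

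## II. Model and main results

Let $x$ be uniform on the set $\mathsf{Stab}_n$ of pure $n$-qubit stabilizer states, and let $o$ be the outcome of a finite POVM on $|x\rangle^{\otimes k}$. The accessible information is
$$I_{\rm acc}(n,k):=\sup_{\rm POVM} I(x;o).$$
Logarithms are binary, $H$ is Shannon entropy, and $D$ is relative entropy. The letter $C$ denotes an absolute constant that may change between occurrences. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. Throughout,
$$m:=n-k,\qquad t:=\lfloor k/2\rfloor .$$

**Theorem 1 (Accessible information).** *For all integers $1\le k\le n$,*
$$I_{\rm acc}(n,k)=\max\Big\{n\Big\lfloor\frac k2\Big\rfloor-\frac{k^2}8,\ \frac{k^2}2\Big\}+O(k).\tag{2}$$
*Bell sampling yields mutual information $n\lfloor k/2\rfloor-k^2/8+O(k)$. The PGM, with one copy discarded when $4\mid k$, yields $k^2/2+O(n)$.*

*Proof sketch.* Every posterior is a mixture of distributions $|f|^2$ with $f$ in the range of the Gram matrix. Section III shows that a phase-twisted adjacency operator of the neighbor graph is at least $2^{n-k/2}$ on this range when $k<n$. Section IV determines how large a set must be to support such an eigenvalue. This proves the converse with error $O(n)$. Section V reduces the error to $O(k)$ by removing one qubit at a time, and Section VI evaluates the two measurements. Appendix E combines these steps. ∎

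The converse holds separately for each measurement outcome. For real $\kappa\in[0,n]$, put
$$E(n,\kappa):=\min\Big\{\frac{(n-\kappa/2)^2}{2},\ \frac{n^2-\kappa^2}{2}\Big\}.\tag{3}$$
The first entry is the smaller one exactly when $0<\kappa<4n/5$. Let $\ell_\varepsilon(n,k)$ be the least $\ell$ for which some measurement on $k$ copies outputs a list of at most $\ell$ states containing $x$ with probability at least $1-\varepsilon$.

**Theorem 2 (List identification).** *Let $1\le k\le n$. For every outcome of positive probability of every $k$-copy measurement, the posterior $\mu$ satisfies*
$$\mu(W)\le C\big(|W|\,2^{-E(n,k)}\big)^{1/n}\qquad\text{for all }W\subseteq\mathsf{Stab}_n .\tag{4}$$
*For every fixed $\varepsilon\in(0,1)$,*
$$\log\ell_\varepsilon(n,k)=E(n,k)+O_\varepsilon(n).\tag{5}$$

For comparison, the Holevo quantity is the entropy of the average $k$-copy state. Bounding it below by the Rényi-2 entropy and using Eq. (6) shows that it is at least $\log N_n-m(m+3)/2-O(1)$. The table gives the limiting fractions of $\log N_n$ at $k=\alpha n$.

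| $\alpha$ | Bell sampling, $\alpha-\alpha^2/4$ | PGM, $\alpha^2$ | Holevo quantity, at least $2\alpha-\alpha^2$ |
|---|---|---|---|
| $1/2$ | **0.4375** | 0.25 | 0.75 |
| $4/5$ | **0.64** | **0.64** | 0.96 |
| $9/10$ | 0.6975 | **0.81** | 0.99 |
| $1$ | 0.75 | **1** | 1 |

The gap already appears inside the critical window of [2]. Take a large fixed $m$ and let $n\to\infty$. The state can be guessed with constant probability, and the Holevo quantity is within a constant of $\log N_n$. Nevertheless every measurement leaves $(m-O(1))n$ bits of uncertainty. This is a form of information locking [14].

Theorem 1 also answers the question of [5] in the negative for nonadaptive measurements.

**Corollary 3 (Small blocks).** *Let $n\le k\le2n$. Split the copies into blocks of size at most $b$, and measure each block with a POVM fixed in advance. Then the probability of identifying $x$ is at most $4k/(5n)+O(b/n)$.*

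*Proofs of Theorems 1 and 2 and Corollary 3:* See Appendix E.

## III. Posteriors and the neighbor graph

We first replace the optimization over measurements by a question about one space of functions on $\mathsf{Stab}_n$. We then locate this space in the spectrum of a local operator. Sections IV and V both start from that spectral bound.

### A. Stabilizer geometry

Let $\mathcal P=\pm\{I,X,Y,Z\}^{\otimes n}$. Write $S_x\subset\mathcal P$ for the stabilizer group of $x$, and $L_x\subset\mathbb F_2^{2n}$ for the Lagrangian subspace obtained by forgetting signs. Call $x$ and $y$ *neighbors*, written $x\sim y$, if $|\langle x|y\rangle|^2=1/2$. Let $A$ be the adjacency matrix of this graph.

The neighbors of $|0^n\rangle$ are $(|0^n\rangle+i^j|z\rangle)/\sqrt2$ with $z\neq0$ and $0\le j\le3$. Clifford transitivity therefore gives the following facts for every $x$.

- **(G1)** There are $4(2^n-1)$ neighbors $y$. The subgroup $S_x\cap S_y$ has index two in $S_x$, and each index-two subgroup arises from exactly four neighbors.
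- **(G2)** The sets $S_y\setminus S_x$, for $y\sim x$, partition $\mathcal P\setminus\pm S_x$. For $P\in S_y\setminus S_x$ we have $\frac{I+P}2|x\rangle=\langle y|x\rangle\,|y\rangle$.

A stabilizer state has constant modulus and quadratic phases on an affine subspace of $\mathbb F_2^n$ [15]. Hence the number of states with squared overlap $2^{-d}$ with a given one is
$$N_{n,d}={n\brack d}_2\,2^{d(d+3)/2}=2^{nd-d^2/2+3d/2+O(1)}.\tag{6}$$

### B. The range of the Gram matrix

Fix unit representatives $|x\rangle$ and define $\Phi e_x=|x\rangle^{\otimes k}$. Let $G=\Phi^\dagger\Phi$ be the Gram matrix, and put
$$\mathcal R_{n,k}:=\operatorname{ran}G=\operatorname{ran}\Phi^\dagger .$$
For nonzero $f\in\mathcal R_{n,k}$, set $\mu_f(x)=|f(x)|^2/\|f\|^2$. An effect $\sum_i|\phi_i\rangle\langle\phi_i|$ produces a posterior that is a mixture of the distributions $\mu_{\Phi^\dagger\phi_i}$. By convexity,
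$$I_{\rm acc}(n,k)\le\Delta(n,k):=\max_{0\ne f\in\mathcal R_{n,k}}\big[\log N_n-H(\mu_f)\big].\tag{7}$$

Define the Hermitian matrix $B$ by $B_{xy}=2^{k/2}\langle x|y\rangle^kA_{xy}$, so that $|B_{xy}|=A_{xy}$. For $w:\mathcal P\to\mathbb R$, write $w(S)=\sum_{P\in S}w(P)$ and set
$$Q_w:=\sum_{P\in\mathcal P}w(P)\Big(\frac{I+P}2\Big)^{\otimes k},\qquad (T_w)_{xy}:=\delta_{xy}\,w(S_x)+2^{-k/2}B_{xy}\,w(S_y\setminus S_x).$$

**Lemma 4 (Spectral lower bound).** *The matrix $T_w$ preserves $\mathcal R_{n,k}$, and each eigenvalue of its restriction is an eigenvalue of $Q_w$. The matrix $B$ commutes with $G$, and*
$$B|_{\mathcal R_{n,k}}\ge\theta:=2^{n+2-k/2}(1-2^{k-n}).$$

*Proof:* See Appendix A.

In particular, when $k<n$, every unit vector $f\in\mathcal R_{n,k}$ can be written as
$$f=Bg,\qquad\|g\|\le\theta^{-1}\le2^{k/2-n}.\tag{8}$$

## IV. Spectral isoperimetry

By Eq. (8), a posterior can concentrate only on sets where $A$ has large norm. We now find the least size of such a set. The main step treats bipartite subgraphs whose two sides may have very different degrees.

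**Lemma 5 (Size of a bipartite core).** *Let $\alpha\ge\beta\ge0$, and let $U,V\subseteq\mathsf{Stab}_n$ be nonempty. Suppose that each element of $U$ has at least $2^\alpha$ neighbors in $V$, and each element of $V$ has at least $2^\beta$ neighbors in $U$. Then*
$$\log\min\{|U|,|V|\}\ge\alpha\beta-\beta^2/2-Cn .$$

*Proof:* See Appendix B.I.

Such a subgraph has norm at least $2^{(\alpha+\beta)/2}$. With $\alpha+\beta$ fixed, the bound is concave in $\alpha-\beta$. It is therefore smallest when the degrees are equal or as unequal as possible. These two cases give the two entries of Eq. (3).

**Proposition 6 (Faber–Krahn inequality).** *There is an absolute constant $C_0>0$ with the following property. If $\kappa\in[0,n]$ and $\log|W|\le E(n,\kappa)-C_0n$, then*
$$\|\mathbf 1_WA\|\le C\,2^{n-\kappa/2},$$
*where $\mathbf 1_W$ is the coordinate projection onto $W$.*

*Proof:* See Appendix B.II.

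Both entries are attained up to $O(n)$. The stabilizer states in a code with $\lceil n-\kappa/2\rceil$ logical qubits attain the first. Two consecutive overlap spheres, of radius $d\approx n-\kappa$, attain the second.

## V. Uniform error for few copies

The preceding bounds determine $\Delta(n,k)$ up to $O(n)$, which is too coarse when $k\ll n$. In that range we reveal one random stabilizer of $x$. This removes one qubit, and we can bound its information cost with a summable error.

**Lemma 7 (One random stabilizer).** *Let $n\ge4k$ and $0\ne f\in\mathcal R_{n,k}$. Draw $x$ from $\mu_f$ and then $P$ uniformly from $S_x$. Let $\nu$ be the law of $P$, and let $u$ be uniform on $\mathcal P$. For every $\mathcal F\subseteq\mathcal P$,*
$$\nu(\mathcal F)\le2^{t}u(\mathcal F)+Cn^22^{-n/4}.$$

*Proof:* See Appendix C.I.

**Proposition 8 (Qubit recursion).** *For $n\ge4k$,*
$$\Delta(n,k)\le\Delta(n-1,k)+t+Cn^32^{-n/4}.$$

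*Proof:* See Appendix C.II.

## VI. The two measurements

It remains to reach the two families of Section IV by actual measurements. Bell sampling learns stabilizers exactly, which leaves a union of codes. The PGM returns a guess at a nearly deterministic distance from the true state, which leaves a few spheres.

**Proposition 9 (Bell sampling).** *Let $k\le n$. Bell measurements on $t$ pairs produce a list $\mathcal L$ that always contains $x$ and satisfies $\mathbb E|\mathcal L|\le CN_n2^{-nt+t^2/2}$. Their mutual information is $nt-t^2/2+O(k)$.*

*Proof:* See Appendix D.I.

**Proposition 10 (Distance of the PGM guess).** *Let $k\le n$ and $4\nmid k$. The PGM guess $y$ is never orthogonal to $x$, and*
$$\Pr\big[\,|\langle x|y\rangle|^2=2^{-d}\,\big]\le C\,(0.81)^{|d-m|}.$$
*Its mutual information is $k^2/2+O(n)$.*

*Proof:* See Appendix D.II.

## VII. Conclusion

Below the identification threshold, the measurement that best guesses a stabilizer state need not be the one that learns the most about it. Up to $4n/5$ copies, no collective measurement improves on Bell sampling by more than $O(1)$ bits per copy. At copy rates between $4/5$ and one, the PGM gains order $n^2$ bits over Bell sampling. Optimal list sizes undergo the same transition.

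We have not determined the $O(k)$ term in Eq. (2). In particular, the exact coefficient of $n$ in the residual uncertainty at $k=n-m$, for fixed $m$, remains open. Corollary 3 leaves a gap between the copy rate $5/4$ and the rate $2$ achieved with Bell sampling [5], and it does not cover adaptive measurements.

## Appendix A. Posteriors and the neighbor graph

### A.I. Proof of Lemma 4

The bra $\langle x|\frac{I+P}2$ equals $\langle x|$ for $P\in S_x$ and vanishes for $P\in-S_x$. By (G2), it equals $\langle x|y\rangle\langle y|$ for $P\in S_y\setminus S_x$ with $y\sim x$. Taking tensor powers and summing over $P$ gives
$$\Phi^\dagger Q_w=T_w\Phi^\dagger .$$
Thus $T_w$ preserves $\mathcal R_{n,k}$, and its restriction is a quotient of $Q_w$. This proves the first assertion.

For $w\equiv1$ we have $T_1=2^nI+2^{n-1-k/2}B$. The product $T_1G=\Phi^\dagger Q_1\Phi$ is Hermitian, so $B$ commutes with $G$.

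For $J\subseteq\{1,\dots,k\}$, let $P^{(J)}$ act as $P$ on the copies in $J$ and trivially elsewhere. Then
$$Q_w=2^{-k}\sum_J\sum_{P\in\mathcal P}w(P)P^{(J)}.\tag{9}$$
For $w\equiv1$, the terms with $|J|$ odd cancel, and $J=\emptyset$ gives the inner sum $2\cdot4^n$. For $|J|=j>0$ even, regrouping qubits turns the inner sum into
$$2\,(I+X^{\otimes j}+Y^{\otimes j}+Z^{\otimes j})^{\otimes n}$$
on the copies in $J$; compare [16]. Here $X^{\otimes j}$ and $Z^{\otimes j}$ commute, and $Y^{\otimes j}=(-1)^{j/2}X^{\otimes j}Z^{\otimes j}$. The operator in parentheses therefore has eigenvalues in $\{0,4\}$ if $4\mid j$, and in $\{\pm2\}$ otherwise. Each such inner sum is at least $-2^{n+1}$.

There are $2^{k-1}$ even sets, so $Q_1\ge2^{2n+1-k}-2^n$. On $\mathcal R_{n,k}$ it follows that
$$B\ge2^{k/2+1-n}\big(2^{2n+1-k}-2^{n+1}\big)=\theta.\qquad∎$$

## Appendix B. Spectral isoperimetry

### B.I. Proof of Lemma 5

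By (G1), $\alpha\le n+2$ and $|V|\le2^{n+2}|U|$. It suffices to bound $|V|$.

Choose $(x,y)$ uniformly among the adjacent pairs in $U\times V$. Given $y$, let $v_1,v_2,\dots$ be independent and uniform in $S_y$. With $r=\lfloor\beta\rfloor$,
$$\log|V|\ge I(y;v_1,\dots,v_r)=\sum_{j=0}^{r-1}\big[H(v_{j+1}\mid v_{\le j})-n\big].\tag{10}$$

Fix $j<r$, and let $p$ be the law of $(y,v_1,\dots,v_{j+1})$. Define a second law $q$ from the same pair $(x,y)$. Under $q$, the elements $v_1,\dots,v_j$ are uniform in $S_x\cap S_y$ and $v_{j+1}$ is uniform in $S_y\setminus S_x$, all independently.

*Step 1: the two laws are close.* Fix $y$, and let $\chi_x$ be the character of $S_y$ with kernel $S_x\cap S_y$. The density $q/p$ is the average, over the neighbors $x\in U$ of $y$, of
$$g_x=\big(1-\chi_x(v_{j+1})\big)\prod_{i\le j}\big(1+\chi_x(v_i)\big).$$
Under $p(\cdot\mid y)$, the mean of $g_xg_{x'}$ is $2^{j+1}$ if $\chi_x=\chi_{x'}$, and is $1$ otherwise. By (G1), two independent neighbors have the same character with probability at most $4\cdot2^{-\beta}$. Hence $\mathbb E_p(q/p-1)^2\le2^{j+3-\beta}$. The total variation distance between $p$ and $q$ is therefore at most
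$$\epsilon_j:=2^{(j+1-\beta)/2}.$$

*Step 2: the last element is hard to predict under $q$.* Let $R=p(v_{j+1}\mid v_{\le j})$. For fixed $x$, the sets $S_y\setminus S_x$ are disjoint by (G2). For each of the $2^{nj}$ tuples $v_{\le j}\in S_x^{\,j}$, the sum of $R$ over all admissible $(y,v_{j+1})$ is thus at most one. Given $x$, each triple $(y,v_{\le j},v_{j+1})$ has $q$-probability at most $2^{-\alpha}2^{-(n-1)(j+1)}$. Consequently
$$\mathbb E_qR\le2^{-h},\qquad h:=n+\alpha-j-1\in[0,2n+1].$$

*Step 3: transfer to $p$.* Put $\zeta=\min\{-\log R,h\}\in[0,h]$. Then $\mathbb E_q2^{-\zeta}\le2^{1-h}$, so Jensen's inequality gives $\mathbb E_q\zeta\ge h-1$. By Step 1,
$$H(v_{j+1}\mid v_{\le j})\ge\mathbb E_p\zeta\ge n+\alpha-j-2-(2n+1)\epsilon_j .$$
Since $\sum_{j<r}\epsilon_j<4$, Eq. (10) yields
$$\log|V|\ge\sum_{j<r}(\alpha-j-2)-4(2n+1)\ge\alpha\beta-\beta^2/2-Cn.\qquad∎$$

### B.II. Proof of Proposition 6

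Put $\tau=n-\kappa/2$, $j_0=\kappa/2$, $E=E(n,\kappa)$, and $F(\alpha,\beta)=\alpha\beta-\beta^2/2$. For real $j$ define
$$\eta(j)=\begin{cases}\frac16\min\{|j|,\ j_0-|j|\},&|j|\le j_0,\\[2pt] |j|-j_0-2,&|j|>j_0.\end{cases}$$
Then $\int_{\mathbb R}2^{-\eta(j)}\,dj\le C$.

*Step 1: the exponent.* On $[0,j_0]$, the function
$$\varphi(j):=F(\tau+j,\tau-j)=\tau^2/2+\tau j-3j^2/2$$
takes the two entries of Eq. (3) as its endpoint values. If $j_0\le n/4$, then $\varphi(j)-\varphi(0)=j(\tau-3j/2)\ge3nj/8$. If $j_0\ge n/4$, then
$$\varphi(j)\ge E+\tfrac32\,j(j_0-j)\ge E+\tfrac3{16}\,n\min\{j,j_0-j\}.$$
In both cases $\varphi(j)\ge E+n\eta(j)$.

Now $F(\alpha-\eta,\beta-\eta)\ge F(\alpha,\beta)-\alpha\eta$ and $\tau+j\le n$. Therefore
$$F\big(\tau+j-\eta(j),\ \tau-j-\eta(j)\big)\ge E\qquad(0\le j\le j_0).\tag{11}$$
The second argument is nonnegative because $\tau\ge j_0$.

*Step 2: edge counts.* Let $e(U,V)$ count the adjacent pairs in $U\times V$. We claim that for all $U\subseteq W$, $V\subseteq\mathsf{Stab}_n$ and $j\in\mathbb R$,
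$$e(U,V)\le2^{\tau-\eta(j)}\big(2^{j}|U|+2^{-j}|V|\big).\tag{12}$$
For $|j|>j_0$, this follows from the degree bound $2^{n+2}$.

For $|j|\le j_0$, repeatedly delete from $U$ a vertex with fewer than $2^{\tau+j-\eta(j)}$ remaining neighbors in $V$, or from $V$ a vertex with fewer than $2^{\tau-j-\eta(j)}$ remaining neighbors in $U$. If a nonempty core remained, Lemma 5 and Eq. (11) would give $\log|W|\ge E-Cn$; the sides are exchanged when $j<0$. This is impossible for sufficiently large $C_0$. All edges are thus deleted, and counting them proves Eq. (12).

*Step 3: level sets.* Let $f,g\ge0$ be unit vectors with $f$ supported on $W$. Write $U_s=\{f>s\}$ and $V_{s'}=\{g>s'\}$, so that
$$\langle f,Ag\rangle=\int_0^\infty\!\!\int_0^\infty e(U_s,V_{s'})\,ds\,ds'.$$
Apply Eq. (12) with $j=\log(s/s')$. Substitute $s'=s2^{-j}$ in the first resulting term and $s=s'2^j$ in the second. Since $\int s|U_s|\,ds=\int s'|V_{s'}|\,ds'=1/2$, we obtain
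$$\langle f,Ag\rangle\le2^\tau\ln2\int_{\mathbb R}2^{-\eta(j)}\,dj\le C2^\tau .$$
As $A$ has nonnegative entries, this bounds $\|\mathbf 1_WA\|$. ∎

## Appendix C. Uniform error for few copies

### C.I. Proof of Lemma 7

Normalize $\|f\|=1$. For a real function $w$ on $\mathcal P$ with $|w|\le1$, let $\bar w(S)=w(S)/|S|$. Let $M_w$ be the diagonal matrix with entries $\bar w(S_x)$.

Split the indicator of $\mathcal F$ into its even and odd parts $w_\pm$ under $P\mapsto-P$. Then $0\le w_+\le1$ and $|w_-|\le1/2$. By Eq. (8),
$$\nu(\mathcal F)=\langle f,(M_{w_+}+M_{w_-})f\rangle\le\theta^{-1}\big(\|BM_{w_+}f\|+\|BM_{w_-}f\|\big).\tag{13}$$

*Step 1: changing edge weights.* Call a matrix a *$w$-weighting* if each entry is $B_{xy}$ times the mean of $w$ on one of the sets
$$S_x,\quad S_y,\quad S_x\cap S_y,\quad S_x\setminus S_y,\quad S_y\setminus S_x .$$
The choice may depend on $(x,y)$. The matrix $BM_w$ is one example.

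For $x\sim y$, put $\Gamma_{xy}=\frac12|\bar w(S_x\cap S_y)-\bar w(S_x\setminus S_y)|$, and put $\Gamma_{xy}=0$ otherwise. Any two of the five means differ by at most $2\Gamma_{xy}+2\Gamma_{yx}$.

For $x\sim y$, the number $\Gamma_{xy}$ is the modulus of a Fourier coefficient of $w|_{S_x}$. Parseval's identity and (G1) give $\sum_y\Gamma_{xy}^2\le4$. By Cauchy–Schwarz, for every vector $g$,
$$\|\Gamma g\|^2\le4\sum_x\sum_{y\sim x}|g(y)|^2\le2^{n+4}\|g\|^2.$$
Hence any two $w$-weightings $B',B''$ satisfy
$$\|B'-B''\|\le16\cdot2^{n/2}.\tag{14}$$

*Step 2: the even part.* Let $w=w_+$, regarded as a function on $\mathbb F_2^{2n}$ with mean $u(\mathcal F)$. For Lagrangians $L,L'$ meeting in codimension one, set
$$\omega(L,L')=\min\{\bar w(L\setminus L'),\ \bar w(L'\setminus L)\}.$$
Set $\omega=0$ on all other pairs. Then $B'_{xy}=B_{xy}\,\omega(L_x,L_y)$ is a $w$-weighting.

A Clifford unitary maps the stabilizer bases of two such Lagrangians to $\{|z\rangle|0\rangle,|z\rangle|1\rangle\}_z$ and $\{|z\rangle|\pm\rangle\}_z$. Up to diagonal unitaries, the corresponding block of $B$ is thus a direct sum of copies of
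$$\begin{pmatrix}1&1\\1&(-1)^k\end{pmatrix}.$$
Its norm is $2$ for even $k$ and $\sqrt2$ for odd $k$, that is, $2^{1+t-k/2}$.

For fixed $L$, the sets $L'\setminus L$ are disjoint and have size $2^{n-1}$. The symmetric nonnegative matrix $\omega$ therefore has row sums at most $2^{n+1}u(\mathcal F)$. Bounding $\|B'\|$ by the norm of its matrix of block norms, and applying Eq. (14), gives
$$\|BM_{w_+}\|\le2^{n+2-k/2}\,2^tu(\mathcal F)+16\cdot2^{n/2}.\tag{15}$$

*Step 3: the odd part.* Let $w=w_-$. Only odd $|J|$ contributes to Eq. (9). For odd $j$, the operators $X^{\otimes j}$ and $Z^{\otimes j}$ anticommute. For each odd set $J$ there is consequently a unitary that takes every $P^{(J)}$ to $\pm P\otimes I$.

The inner sum in Eq. (9) then has the norm of a linear combination of the $4^n$ Pauli strings with coefficients of modulus at most one. The Hilbert–Schmidt norm of such a combination is at most $2^{3n/2}$. Hence $\|Q_w\|\le2^{3n/2}$.

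Write $T_w=2^nM_w+2^{n-1-k/2}B'$, where now $B'_{xy}=B_{xy}\bar w(S_y\setminus S_x)$. Both $B'$ and $B'^\dagger$ are $w$-weightings. Let $T$ be the restriction of $T_w$ to $\mathcal R_{n,k}$. By Lemma 4, its eigenvalues have modulus at most $2^{3n/2}$. By Eq. (14), $\|T-T^\dagger\|\le8\cdot2^{3n/2}$.

We bound $\|T\|$ by triangular truncation, as in Kahan's treatment of nearly Hermitian matrices [17]. In a Schur basis, $T$ is a diagonal matrix of eigenvalues plus the strictly upper triangular part of $T-T^\dagger$. Dyadic splitting writes the strictly upper triangular part of a $d\times d$ matrix as a sum of $\lceil\log d\rceil$ matrices. Each consists of submatrices on disjoint rows and disjoint columns, so its norm is at most that of the original matrix.

Here $d\le N_n$, and therefore $\|T\|\le Cn^22^{3n/2}$. It follows that $\|B'f\|\le Cn^22^{(n+k)/2}$. By Eq. (14),
$$\|BM_{w_-}f\|\le Cn^22^{(n+k)/2}.\tag{16}$$

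Inserting Eqs. (15) and (16) into Eq. (13) gives
$$\nu(\mathcal F)\le\frac{2^tu(\mathcal F)}{1-2^{k-n}}+Cn^22^{k-n/2}.$$
Since $k\le n/4$, the lemma follows. ∎

### C.II. Proof of Proposition 8

Use the notation of Lemma 7. Let $\nu_0$ be the law of $P$ when $x$ is uniform. For $P\ne-I$, we have $\nu_0(P)\ge u(P)/(1+2^{-n})$. The chain rule gives
$$\log N_n-H(\mu_f)=D(\nu\|\nu_0)+\sum_P\nu(P)\,D_P,$$
where $D_P$ is the relative entropy of $\mu_f(\cdot\mid P\in S_x)$ to the uniform law on $\{x:P\in S_x\}$.

For $P\ne\pm I$, a Clifford unitary maps this set to $\{|x'\rangle|0\rangle:x'\in\mathsf{Stab}_{n-1}\}$. Up to phases, the restriction of $f$ becomes an element of $\mathcal R_{n-1,k}$. Thus $D_P\le\Delta(n-1,k)$. The term $P=I$ contributes at most $2^{-n}\log N_n$, and $\nu(-I)=0$.

Apply Lemma 7 to $\mathcal F=\{P:\nu(P)>2^tu(P)\}$. For $a\ge b>0$, we have $a\log(a/b)\le(a-b)\log(ea/b)$. Since $\nu/u\le2^{n+1}$,
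$$D(\nu\|u)\le t+\sum_{P\in\mathcal F}\nu(P)\log\frac{\nu(P)}{2^tu(P)}\le t+Cn^32^{-n/4}.$$
Finally, $D(\nu\|\nu_0)\le D(\nu\|u)+\log(1+2^{-n})$. Maximizing over $f$ completes the proof. ∎

## Appendix D. The two measurements

### D.I. Proof of Proposition 9

A Bell measurement on $|x\rangle^{\otimes2}$ returns a uniform element of a coset $\Lambda_x$ of $L_x$ in $\mathbb F_2^{2n}$ [4]. Given outcomes $o_1,\dots,o_t$, the posterior is therefore uniform on
$$\mathcal L=\{y:o_1,\dots,o_t\in\Lambda_y\}.$$

Exactly ${n\brack d}_22^{d(d+1)/2}$ Lagrangians meet $L_x$ in codimension $d$ [18, Sec. 9.4]. Each carries $2^n$ states, and each of those lies in $\mathcal L$ with probability at most $2^{-td}$. Hence
$$\mathbb E|\mathcal L|\le C2^n\sum_d2^{(n-t+1/2)d-d^2/2}\le C\,2^{n+(n-t+1/2)^2/2}\le CN_n2^{-nt+t^2/2}.$$
By Jensen's inequality, $I(x;o)=\log N_n-\mathbb E\log|\mathcal L|\ge nt-t^2/2-O(1)$.

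For the opposite bound, let $1\le j<t$. Given $x$, the vectors $o_2-o_1,\dots,o_j-o_1$ are independent and uniform in $L_x$. Their expected rank is at least $j-1-\sum_{i=0}^{j-2}2^{i-n}\ge j-2$. The vector $o_{j+1}-o_1$ is symplectically orthogonal to all of them. Thus $H(o_{j+1}\mid o_{\le j})\le2n-j+2$, and the same bound holds for $j=0$. Summing over $j$ and subtracting $H(o\mid x)=nt$ finishes the proof. ∎

### D.II. Proof of Proposition 10

The PGM outputs $y$ on input $x$ with probability $|(\sqrt G)_{xy}|^2$; see, for example, [2, App. A]. Its output is uniform, and the posterior given $y$ is $|\psi(x)|^2$, where $\psi=\sqrt G\,e_y$. By Clifford covariance we may take $y=|0^n\rangle$. Choose representatives with $\langle y|x\rangle\ge0$, and let $\Omega_d=\{x:\langle y|x\rangle=2^{-d/2}\}$.

*Step 1: radial reduction.* A Clifford unitary that maps $|x\rangle$ to $\lambda|x'\rangle$ acts on $\mathbb C^{\mathsf{Stab}_n}$ by $e_x\mapsto\lambda^ke_{x'}$. This action commutes with $G$ and $B$. Consider the subgroup fixing the vector $|0^n\rangle$. It permutes each $\Omega_d$ without phases. It does so transitively, because CNOT, CZ and phase gates map every element of $\Omega_d$ to $|+\rangle^{\otimes d}|0\rangle^{\otimes(n-d)}$.

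If $x\perp y$, some linear functional $\xi:\mathbb F_2^n\to\{0,1\}$ equals one on the support of $x$. The unitary $|z\rangle\mapsto i^{\xi(z)}|z\rangle$ belongs to the subgroup and multiplies $e_x$ by $i^k\ne1$. The invariant vectors are therefore spanned by the normalized indicators $r_0,\dots,r_n$ of the sets $\Omega_d$. This span is preserved by $B$, and $\psi=\sum_d\psi_dr_d$.

*Step 2: the recurrence.* Let $x$ be the uniform superposition over a $d$-dimensional subspace. Each nonzero functional $\xi$ on that subspace gives four neighbors of $x$:

- the uniform superposition over $\xi=0$, which lies in $\Omega_{d-1}$;
- the uniform superposition over $\xi=1$, which is orthogonal to $y$;
- the two states with phases $i^{\pm\xi}$, which lie in $\Omega_d$ and have overlaps $(1\pm i)/2$ with $x$.

The other $4(2^n-2^d)$ neighbors lie in $\Omega_{d+1}$. All overlaps with neighbors in $\Omega_{d\pm1}$ are positive. Thus an invariant function with value $h_d$ on $\Omega_d$ satisfies
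$$(Bh)_d=(2^d-1)h_{d-1}+a_dh_d+4(2^n-2^d)h_{d+1},\qquad a_d=2(2^d-1)\cos\frac{\pi k}4.\tag{17}$$
Equivalently, $Br_d=b_{d-1}r_{d-1}+a_dr_d+b_dr_{d+1}$, where $b_d^2=4(2^n-2^d)(2^{d+1}-1)$.

The function $Ge_y$ has values $2^{-kd/2}$. Since $B$ commutes with $G$, two applications of Eq. (17) give
$$\|B\psi\|^2=\langle e_y,B^2Ge_y\rangle=4(2^n-1)\big[1+a_12^{-k/2}+4(2^n-2)2^{-k}\big]\le24\cdot2^{n+m}.$$

*Step 3: tails.* For $1\le d<n$, we have $b_d^2\ge2^{n+d+1}$ and $|a_d|\le\sqrt2\cdot2^d$. The $d$th coordinate of $B\psi$ then gives
$$|\psi_{d+1}|\le\frac{b_{d-1}}{b_d}|\psi_{d-1}|+2^{(d-n)/2}|\psi_d|+4\cdot2^{(m-d)/2}.$$
The first two coefficients are always at most one. For $d\le n-8$, they are at most $0.71$ and $0.07$.

The bound $|\psi_d|\le100\,(0.9)^{d-m}$ is trivial for $d\le m+1$. It extends by induction to all $d\le n-7$, because
$$\frac{0.71}{0.81}+\frac{0.07}{0.9}+\frac{0.04}{0.9}<1.$$
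The remaining steps, at most seven, cost a constant factor.

For $d<m$, Eq. (8) gives $|\psi_d|\le\|Br_d\|/\theta\le C2^{(d-m)/2}$. Together these bounds prove $|\psi_d|^2\le C(0.81)^{|d-m|}$.

The posterior is uniform on each $\Omega_d$, and $\mathbb E|d-m|=O(1)$. By Eq. (6),
$$H(x\mid y)=H(d)+\mathbb E\log N_{n,d}=nm-\frac{m^2}2+O(n)=\frac{n^2-k^2}2+O(n).$$
Subtracting this from $\log N_n$ gives the mutual information. ∎

## Appendix E. Proofs of the main results

### E.I. Proof of Theorem 2

It suffices to prove Eq. (4) for $\mu=\mu_f$ and nonempty $W$. Put
$$\sigma=\frac{E(n,k)-\log|W|}n\le n-k .$$
If $\sigma\le C_0$, the bound is trivial for $C\ge2^{C_0}$. Otherwise $k<n$, and $\kappa:=k+\sigma-C_0$ lies in $[k,n]$.

The function $E(n,\cdot)$ is $n$-Lipschitz, so $\log|W|\le E(n,\kappa)-C_0n$. Equation (8) and Proposition 6 give
$$\mu_f(W)\le\theta^{-2}\|\mathbf 1_WB\|^2\le\theta^{-2}\|\mathbf 1_WA\|^2\le C2^{k-\kappa}\le C2^{-\sigma}.$$
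This is Eq. (4). Applying it to the output list at each outcome proves the lower bound in Eq. (5).

For the upper bound, Proposition 9 and Markov's inequality give lists of logarithmic size $(n-k/2)^2/2+O_\varepsilon(n)$. Alternatively, apply the PGM, discarding one copy if $4\mid k$. List all states whose squared overlap with the guess is at least $2^{-m-j}$. By Proposition 10, some $j=O_\varepsilon(1)$ makes the error at most $\varepsilon$. By Eq. (6), this list has logarithmic size at most $(n^2-k^2)/2+O_\varepsilon(n)$. ∎

### E.II. Proof of Theorem 1

Write $E=E(n,k)$. The set $W_s=\{x:\mu_f(x)\ge2^{s-E}\}$ has at most $2^{E-s}$ elements. By Eq. (4), $\mu_f(W_s)\le C2^{-s/n}$. Therefore
$$H(\mu_f)\ge E-\int_0^\infty\mu_f(W_s)\,ds\ge E-Cn .$$
With Eq. (1), this gives
$$\Delta(n,k)\le\max\{nk/2-k^2/8,\ k^2/2\}+O(n).\tag{18}$$

Suppose that $n\le4k$. Then $O(n)=O(k)$ and $nk/2=nt+O(k)$. Equations (7) and (18) prove the upper bound in Eq. (2). Propositions 9 and 10 prove the lower bound.

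Suppose that $n>4k$. Iterate Proposition 8 down to $4k$ qubits and apply Eq. (18) there. The errors are summable, so
$$\Delta(n,k)\le(n-4k)t+2k^2-k^2/8+O(k)=nt-k^2/8+O(k).$$
Proposition 9 matches this bound. In this range $k^2/2\le nt-k^2/8+O(k)$, so Eq. (2) follows.

The assertions about the two measurements are Propositions 9 and 10, the latter applied to $k-1$ copies when $4\mid k$. ∎

### E.III. Proof of Corollary 3

We may assume $b\le n/5$, since otherwise the bound is trivial. The argument is the averaging used in Shearer's inequality [19].

Arrange the $k$ copies on a cycle, with each block consecutive. Choose a uniformly random arc of $s=\lfloor4n/5\rfloor$ positions. Let $J$ be the set of blocks whose first copy lies in the arc. Each block belongs to $J$ with probability $s/k$, and the blocks in $J$ contain at most $s+b\le n$ copies. By Theorem 1, for every value of $J$,
$$I(x;o_J)\le8n^2/25+O(bn).$$

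The block outcomes are independent given $x$. Hence
$$I(x;o_J)\ge\sum_{i\in J}I(x;o_i\mid o_1,\dots,o_{i-1}).$$
Averaging over the arc yields
$$I(x;o)\le\frac ks\Big(\frac{8n^2}{25}+O(bn)\Big)=\frac{2nk}5+O(bn).$$
By Fano's inequality, the identification probability is at most
$$\frac{I(x;o)+1}{\log N_n}\le\frac{4k}{5n}+O\Big(\frac bn\Big).\qquad∎$$
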